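\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\MS}{\mathrm{MS}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}[section]

\title{A Short Proof of the Optimality of Kernel Two-Sample Tests\\ with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral regularization makes the kernel two-sample test minimax optimal, at a cost that is cubic in the sample size. Mukherjee and Sriperumbudur showed that the optimal separation rates survive when the kernel is replaced by a random feature approximation of high enough order. In this paper, we give a short, self-contained proof of their result for the oracle, permutation and adaptive tests. The proof never shows that an empirical operator is close to its population version. Instead, it bounds the mean of the statistic from below along a single direction, and it bounds the fluctuations in expectation by exchangeability. The argument also shows that $O(1/\lambda)$ features suffice for the optimal rates, where $\lambda$ is the regularization parameter. This improves the earlier bound by a factor of the effective dimension.
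\end{abstract}

\section{Introduction}

In two-sample testing, one observes independent samples from distributions $P$ and $Q$ and must decide whether $P=Q$. The maximum mean discrepancy (MMD) test \citep{Gretton} does so on general domains by comparing kernel mean embeddings. With a fixed kernel, it is not rate optimal for smooth alternatives separated in Hellinger distance. \citet{HSL} obtained an optimal test by weighting the difference of the embeddings with a regularized inverse of the covariance operator, which takes cubic time to compute.

\citet{MS}, abbreviated MS below, reduced this cost by using $l$ random features \citep{RR}. Their main result is a bound on the separation boundary of the resulting test. It is stated for an oracle threshold (their Theorem~2 and Corollaries~3 and~4) and for a permutation threshold (their Theorem~6 and Corollaries~7 and~8), and is then extended to adaptive tests (their Theorems~10 and~12).\footnote{Numbers refer to the revised arXiv version of MS, in which the proofs form Section~8.} The proof uses two propositions and seventeen lemmas. Many of these are imported from \citet{HSL}, and they rest in turn on the operator Bernstein inequalities of \citet{SS}.

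The aim of this paper is to prove the same result directly. Given the features and the covariance estimate, the statistic is an ordinary U-statistic. Its power is governed by two numbers: its mean $\zeta$, and the Hilbert--Schmidt norm $\nu$ of the covariance of the weighted features. A lower bound on $\zeta$ needs only one test vector, and an upper bound on $\nu$ is needed only in expectation. Neither requires concentration in operator norm.

\subsection{Contributions}
\begin{itemize}
\item[(i)] \textit{A short proof.} We derive the results of MS listed above from four short lemmas (Appendix~\ref{app}). The only outside results used are the two textbook inequalities stated in Section~\ref{sec:ineq}. Of the nine numbered conditions in Theorems~2 and~6 of MS, we use three (Corollary~\ref{cor:MS}).
\item[(ii)] \textit{Fewer features.} The optimal rates hold with $l\asymp1/\lambda$, whereas MS require $l\gtrsim\cN_1(\lambda)/\lambda$, with $\cN_1$ the effective dimension (Corollary~\ref{cor:rates}). For the adaptive test, a number of features sublinear in the sample size replaces a number that is at least quadratic (Corollary~\ref{cor:adapt}).
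\end{itemize}

\subsection{Related work}
The closest work other than MS is that of \citet{HS}, who give a streamlined power analysis for the exact kernel. They use the domination of the covariances of $P$ and $Q$ by that of a reference measure, and they bound the variance in terms of the conditional mean. Both ideas appear in Lemma~\ref{lem:var}, and we claim no novelty for them. \citet{LY} study a related ridge-regularized test, and write its discrepancy as the supremum that we bound from below in Lemma~\ref{lem:signal}. Both papers control the empirical covariance in operator norm, and their power theorems concern the exact kernel. Random features for the unregularized MMD test were analyzed by \citet{CK}.

The exchangeability step in Lemma~\ref{lem:noise} comes from the analysis of ridge regression by \citet[Lemma~3]{MR}. We finish it differently, with a self-bounding inequality, in order to control the Hilbert--Schmidt norm that testing requires. Lemma~\ref{lem:perm} is a moment version of an argument of \citet[Section~6.1]{KBW}, which combines the averaging of \citet{Hoeffding} with the symmetrization of \citet{Dumbgen}. Resolvent identities such as \eqref{eq:res} are standard in kernel regression, and the error operator in \eqref{eq:res} already occurs in Proposition~A.1 of MS. The level of the permutation test follows from the classical rank argument \citep[e.g.,][]{RW}.

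The paper is organized as follows. Sections~\ref{sec:def} and~\ref{sec:setup} fix the notation and the testing problem. Section~\ref{sec:test} states the results, and Section~\ref{sec:cost} gives their computational consequences. The proofs are in Section~\ref{sec:proofs}, and the four lemmas are in the appendix.

\section{Definitions, notations, and preliminaries}\label{sec:def}

We write $a\lesssim b$ if $a\le cb$ for a positive constant $c$, and $a\asymp b$ if also $b\lesssim a$. In a hypothesis, $a\gtrsim b$ means $a\ge cb$ for a sufficiently large $c$. For self-adjoint operators, $\preceq$ is the semidefinite order and $A+\lambda$ means $A+\lambda I$. The Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$. Recall that $0\preceq A\preceq A'$ implies $\|A\|_{\HS}\le\|A'\|_{\HS}$, and that $J^*J$ and $JJ^*$ have the same nonzero eigenvalues.

\subsection{Integral operator and effective dimensions}
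Throughout, $\mathcal X$ and $\Theta$ are second countable spaces, $\Xi$ is a Borel probability measure on $\Theta$, and
\[
K(x,y)=\int_\Theta\varphi(x,\omega)\varphi(y,\omega)\,d\Xi(\omega),\qquad \varphi\text{ continuous},\quad|\varphi|\le\sqrt\kappa .
\]
These are assumptions $(A_0)$ and $(A_1)$ of MS. For distributions $P,Q$ on $\mathcal X$, put $R=(P+Q)/2$ and $u=dP/dR-1$. Then $dP=(1+u)\,dR$, $dQ=(1-u)\,dR$ and $|u|\le1$.

Let $f_\omega=\varphi(\cdot,\omega)-\E_R\varphi(\cdot,\omega)\in L^2(R)$, so that $\|f_\omega\|^2\le\kappa$. The centered integral operator of $K$ on $L^2(R)$ is $T=\int f_\omega\otimes f_\omega\,d\Xi(\omega)$. Its nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of the covariance operator of $R$. For $\lambda>0$, define
\[
V=T(T+\lambda)^{-1},\qquad \cN_1=\Tr V,\qquad \cN_2=\|V\|_{\HS}.
\]
We have $\cN_2^2\le\cN_1\le\kappa/\lambda$, and we write $\cN_1(\lambda)$ when the argument matters.

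\subsection{Two standard inequalities}\label{sec:ineq}
\paragraph{Bernstein's inequality} \citep[Theorem~3.3.4]{Yurinsky}. Let $\xi,\xi_1,\dots,\xi_r$ be i.i.d.\ in a separable Hilbert space, with $\|\xi\|\le b$ and $\E\|\xi\|^2\le b$. For $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:bern}
\Big\|\frac1r\sum_{i=1}^r\xi_i-\E\xi\Big\|\le4x+\sqrt{2x},\qquad x=\frac{b\log(2/\delta)}r .
\end{equation}
This is the usual inequality for centered summands of norm at most $2b$ and variance at most $b$.

\paragraph{Bonami's inequality} \citep[Theorem~9.21]{ODonnell}. For a real symmetric matrix $(a_{ij})$, independent uniform signs $\varepsilon_i$, and $p\ge2$,
\begin{equation}\label{eq:bonami}
\Big\|\sum_{i\ne j}a_{ij}\varepsilon_i\varepsilon_j\Big\|_{L^p}\le(p-1)\Big(2\sum_{i\ne j}a_{ij}^2\Big)^{1/2}.
\end{equation}

\section{Problem setup}\label{sec:setup}

We observe $N$ i.i.d.\ points from $P$ and, independently, $M\le N$ from $Q$. We test $H_0:P=Q$ at level $\alpha\in(0,1)$ against
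\[
\mathcal P_{\theta,\Delta}=\big\{(P,Q):\ u=T^\theta h\text{ for some }\|h\|_{L^2(R)}\le c_1,\ \ \|u\|_{L^2(R)}^2\ge\Delta\big\},\qquad\theta,\Delta>0 .
\]
This is the class of MS, with their uniform bound $c_1$ on $\|T^{-\theta}u\|$ made explicit. Write $\bar N=N+M$.

For $\theta\ge\frac12$, the minimax separation is of order $\bar N^{-4\theta\beta/(1+4\theta\beta)}$ if $\lambda_i\asymp i^{-\beta}$, and of order $\sqrt{\log\bar N}/\bar N$ if $\lambda_i\asymp e^{-\tau i}$ \citep[Corollaries~3.3 and~3.4]{HSL}. As in MS, these lower bounds serve only to interpret the rates. The theorems to be proved are the upper bounds.

\section{Approximate spectral regularized MMD test}\label{sec:test}

\subsection{Construction of the test statistic}
Hold out $s\ge2$ points from each sample. The remaining points are $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, where $n=N-s\ge m=M-s\ge2$. Choosing one point from each held-out pair by a fair coin gives $Z_1,\dots,Z_s$ i.i.d.\ from $R$. Independently, draw $\omega_1,\dots,\omega_l$ i.i.d.\ from $\Xi$, and let
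\[
\Phi(x)=l^{-1/2}\big(\varphi(x,\omega_i)\big)_{i\le l}\in\R^l,\qquad\|\Phi(x)\|^2\le\kappa .
\]
Let $\hat\Sigma$ be the sample covariance matrix of $\Phi(Z_1),\dots,\Phi(Z_s)$, with divisor $s-1$. For a regularizer $g_\lambda$, put $G=g_\lambda(\hat\Sigma)$. The statistic of MS, written in feature coordinates, is
\begin{equation}\label{eq:stat}
\hat\eta=\frac1{n(n-1)m(m-1)}\sum_{i\ne j}\sum_{i'\ne j'}\big\langle\Phi(X_i)-\Phi(Y_{i'}),\,G\,(\Phi(X_j)-\Phi(Y_{j'}))\big\rangle .
\end{equation}

\subsection{Assumptions}
Throughout, the regularizer satisfies
\begin{equation}\label{eq:g}
C_4\le(x+\lambda)g_\lambda(x)\le\bar C,\qquad 0\le x\le2\kappa .
\end{equation}
This follows from $(A_2)$--$(A_4)$ of MS with $\bar C=C_1+C_2$. MS state these on $[0,\kappa]$ but apply them to $\hat\Sigma$, whose norm can reach $\kappa s/(s-1)$. We therefore use $[0,2\kappa]$, as do \citet{HS}.

Fix $\delta\in(0,1)$. The power results assume
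\begin{equation}\label{eq:H}
16c_1^2\lambda^{2\theta}\le\Delta,\qquad\lambda\min\{l,s\}\ge100\,\kappa\log(2/\delta),
\end{equation}
and they are expressed through
\[
\cN=\cN_2+\sqrt{\kappa\cN_1/(\lambda l)} .
\]
In the corollaries we also assume, as MS do, that $N\le DM$ and $s=d_1N=d_2M$ for constants $D\ge1$ and $0<d_1\le d_2<1$. Then $n\asymp m\asymp s\asymp\bar N$. Implied constants may depend on $\kappa,\bar C,C_4,D,d_1,d_2$.

\subsection{Oracle test}
\begin{theorem}[Oracle test]\label{thm:oracle}
Let $\gamma>0$ be non-random, and put $\gamma_0=12\,\bar C\cN\alpha^{-1/2}\big(\frac1n+\frac1m\big)$.
\begin{itemize}
\item[(i)] If $\lambda s\ge15\kappa$ and $\gamma\ge\gamma_0$, then $\Prob_{H_0}(\hat\eta\ge\gamma)\le\alpha$.
\item[(ii)] If $(P,Q)\in\mathcal P_{\theta,\Delta}$, \eqref{eq:H} holds, and
\[
\Delta\ge\max\Big\{\frac{8\gamma}{C_4},\ \frac{816\,\bar C\cN}{C_4\,\delta m}\Big\},
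\]
then $\Prob(\hat\eta>\gamma)\ge1-3\delta$.
\end{itemize}
\end{theorem}

The threshold used by MS is
\[
\gamma_{\MS}=\frac{4\sqrt3\,\bar CA}{\sqrt\alpha}\Big(\frac1n+\frac1m\Big),\qquad
A=4\sqrt{\frac{2\kappa\cN_1\log(8/\alpha)}{\lambda l}}+\frac{16\kappa\log(8/\alpha)}{\lambda l}+2\sqrt2\,\cN_2 .
\]
Since $A\ge2\sqrt2\,\cN$, we have $\gamma_{\MS}\ge\gamma_0$, so part (i) covers it.

\subsection{Permutation test}
Let $U_1,\dots,U_{n+m}$ be the pooled sample $X_1,\dots,X_n,Y_1,\dots,Y_m$. For a permutation $\pi$, let $\hat\eta^\pi$ be \eqref{eq:stat} computed from $(U_{\pi(i)})_{i\le n}$ and $(U_{\pi(n+j)})_{j\le m}$, with the same $\Phi$ and $G$. Draw $B\ge1$ independent uniform permutations $\pi_1,\dots,\pi_B$. For $0<a<1$, let $\hat q_a$ be the least $q$ such that at least $(1-a)B$ of the values $\hat\eta^{\pi_i}$ are at most $q$.

\begin{theorem}[Permutation test]\label{thm:perm}
\leavevmode
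\begin{itemize}
\item[(i)] $\Prob_{H_0}(\hat\eta>\hat q_a)\le a+1/(B+1)$.
\item[(ii)] If $(P,Q)\in\mathcal P_{\theta,\Delta}$, \eqref{eq:H} holds, and
\[
\Delta\ge\frac{4608\,\bar C}{C_4}\cdot\frac{n\,\cN\log(e/a)}{\delta m^2},
\]
then $\Prob(\hat\eta>\hat q_a)\ge1-5\delta$.
\end{itemize}
\end{theorem}

MS take $a=w\alpha$ with $0<w<\frac12$. The level is then at most $\alpha$ once $B\ge2/\alpha$, which their condition on $B$ implies. They reject when $\hat\eta\ge\hat q_a$, and our power bound implies the same bound for that rule. For the level, the strict inequality is needed: if $P=Q$ is a point mass, then $\hat\eta=\hat q_a=0$.

\subsection{Separation boundaries}
\begin{corollary}[Theorems 2 and 6 of MS]\label{cor:MS}
Let $(P,Q)\in\mathcal P_{\theta,\Delta}$ and $16c_1^2\lambda^{2\theta}\le\Delta$. Suppose that $\cN_2\ge1$, $\bar N\ge32\kappa d_2/\delta$, and
\begin{equation}\label{eq:MS}
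\lambda\gtrsim\frac{\log\bar N}{\bar N},\qquad\lambda l\gtrsim\cN_1\log\frac2\delta .
\end{equation}
\begin{itemize}
\item[(i)] If $\Delta\gtrsim(\alpha^{-1/2}+\delta^{-1})\,\cN_2/\bar N$, then the oracle test with threshold $\gamma_0$ has power at least $1-3\delta$. The same holds with threshold $\gamma_{\MS}$ when the second constant in \eqref{eq:MS} is at least $2\kappa\log(8/\alpha)$.
\item[(ii)] If $\Delta\gtrsim\delta^{-1}\log(e/a)\,\cN_2/\bar N$, then the permutation test has power at least $1-5\delta$.
\end{itemize}
\end{corollary}

MS choose $\lambda$ so that $16c_1^2\lambda^{2\theta}=\Delta$. Their conditions 1 and 2 give \eqref{eq:MS}. Their condition 5 gives the bounds on $\Delta$, since it has the larger factors $\alpha^{-1/2}+\delta^{-2}$ and $\delta^{-2}\log^4(1/\tilde\alpha)$, where $\tilde\alpha<\min\{a,e^{-1}\}$. Their power bounds are $1-4\delta$ and $1-7\delta$.

\begin{remark}
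The passage from $\gamma_0$ to $\gamma_{\MS}$ is the only place in Corollary~\ref{cor:MS} where an implied constant depends on $\alpha$. The proof in MS (Section~8.2) also needs $\Delta\gtrsim\gamma_{\MS}$. It deduces this from conditions 3--5, which correspond to the three terms of $A$, but condition 3 as printed omits the factor $\sqrt{\cN_1}$ of the first term. With that factor restored, Theorem~\ref{thm:oracle}(ii) gives the conclusion with constants free of $\alpha$. Without it, we claim the result for $\gamma_{\MS}$ only with the dependence on $\alpha$ stated above.
\end{remark}

For the rates, suppose that one of the following eigenvalue bounds holds uniformly over the alternatives, and define
\[
\rho_\theta(L)=\begin{cases}(L/\bar N)^{\frac{4\theta\beta}{1+4\theta\beta}},&\text{if }\lambda_i\le c_0i^{-\beta},\ \beta>1,\\[1mm] L\sqrt{\log\bar N}/\bar N,&\text{if }\lambda_i\le c_0e^{-\tau i},\ \tau>0.\end{cases}
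\]
From now on, constants may also depend on $c_0$, $c_1$, and $\beta$ or $\tau$.

\begin{corollary}[Polynomial and exponential decay]\label{cor:rates}
There is a constant $c=c(\alpha,a,\delta,\theta)$ with the following property. If
\[
\Delta\ge c\max\{\bar N^{-2\theta},\rho_\theta(1)\},\qquad\lambda=\Big(\frac\Delta{16c_1^2}\Big)^{\frac1{2\theta}},\qquad l\ge\frac{100\kappa\log(2/\delta)}\lambda,
\]
then, uniformly over $\mathcal P_{\theta,\Delta}$, the oracle test with threshold $\gamma_0$ or $\gamma_{\MS}$ has power at least $1-3\delta$, and the permutation test has power at least $1-5\delta$.
\end{corollary}

Substituting the values of $\Delta$ in Table~\ref{tab} gives Corollaries 3, 4, 7 and 8 of MS, with fewer features in every case.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Regime & $\Delta$ & $l$ here & $l$ in MS\\
\midrule
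Polynomial, $\theta>\frac12-\frac1{4\beta}$ & $\bar N^{-\frac{4\theta\beta}{1+4\theta\beta}}$ & $\bar N^{\frac{2\beta}{1+4\theta\beta}}$ & $\bar N^{\frac{2(\beta+1)}{1+4\theta\beta}}$\\
Polynomial, $\theta\le\frac12-\frac1{4\beta}$ & $(\log\bar N/\bar N)^{2\theta}$ & $\bar N/\log\bar N$ & $(\bar N/\log\bar N)^{1+\frac1\beta}$\\
Exponential, $\theta>\frac12$ & $\sqrt{\log\bar N}/\bar N$ & $\bar N^{\frac1{2\theta}}(\log\bar N)^{-\frac1{4\theta}}$ & $\bar N^{\frac1{2\theta}}(\log\bar N)^{1-\frac1{4\theta}}$\\
Exponential, $\theta\le\frac12$ & $(\log\bar N/\bar N)^{2\theta}$ & $\bar N/\log\bar N$ & $\bar N$\\
\bottomrule
\end{tabular}
\caption{The separation boundaries of MS and the number of features that suffices, up to constants.}\label{tab}
\end{table}

\subsection{Adaptation over the kernel and the regularization parameter}
Let $\Lambda=\{\lambda_L,2\lambda_L,4\lambda_L,\dots,\lambda_U\}$. Let $\mathcal K$ be a finite family of kernels satisfying the assumptions above with common constants. The adaptive test rejects if $\hat\eta>\hat q_a$ for some pair in $\Lambda\times\mathcal K$, where $a=w\alpha/(|\Lambda||\mathcal K|)$. By Theorem~\ref{thm:perm}(i) and a union bound, it has level $\alpha$ when $B\ge2|\Lambda||\mathcal K|/\alpha$.

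\begin{corollary}[Adaptive test]\label{cor:adapt}
Suppose that $\lambda_L\min\{l,s\}\ge100\kappa\log(2/\delta)$ and that $\lambda_U$ is bounded below by a positive constant. There is a constant $c=c(\delta)$, independent of $\theta$, such that for every $\theta>0$ and every kernel in $\mathcal K$, the adaptive test has power at least $1-5\delta$ over the corresponding class $\mathcal P_{\theta,\Delta}$ whenever
\[
\Delta\ge c\max\{\lambda_L^{2\theta},\rho_\theta(\log(e/a))\}.
\]
\end{corollary}

MS take $\lambda_L=r_1\log\bar N/\bar N$ and $\lambda_U\asymp1$. For fixed $w$ and $\alpha$, this gives $\log(e/a)\lesssim\log(|\mathcal K|\log\bar N)$. For large $\bar N$, we also have
\[
\lambda_L^{2\theta}\lesssim\max\{(\log\bar N/\bar N)^{2\theta},1/\bar N\}
\]
uniformly in $\theta$: for $\theta\le1$ use $r_1^{2\theta}\le\max\{1,r_1^2\}$, and for $\theta\ge1$ use $\lambda_L^{2\theta}\le\lambda_L^2\le1/\bar N$. Corollary~\ref{cor:adapt} thus yields their Theorems 10 and 12. It needs $l\gtrsim\bar N/\log\bar N$, whereas they need at least $\bar N^2$ features.

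\section{Computational complexity of the test statistic}\label{sec:cost}
For Fourier features on $\R^d$, computing \eqref{eq:stat} takes $O(l^3+\bar Nl^2+\bar Nld)$ operations (MS, Section~5). Fix $d$, and assume polynomial decay with $\theta>\frac12-\frac1{4\beta}$. By Table~\ref{tab}, the cost is $O(\bar N^{1+4\beta/(1+4\theta\beta)})$. This is subcubic on the whole range, while the bound of MS is subcubic only for $\theta>\frac12+\frac1{4\beta}$. It is subquadratic for $\theta>1-\frac1{4\beta}$, compared with $\theta>1+\frac3{4\beta}$ in MS.

\section{Conclusion}
The separation rates of the random feature test follow from a lower bound on its mean along one direction and a second moment bound on its fluctuations. Both bounds hold once the number of features and the number of held-out points are of order $1/\lambda$. We have not addressed whether this many features are necessary.

\section{Proofs}\label{sec:proofs}
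Let $\mathcal G$ be the $\sigma$-field generated by the $\omega_i$ and the $Z_i$. It is independent of $U_1,\dots,U_{n+m}$. Below, $\E_P$, $\E_Q$ and $\E_R$ integrate over $x$ only. Define
\[
\bar\Phi=\Phi-\E_R\Phi,\qquad\Sigma=\E_R\bar\Phi\bar\Phi^\top,\qquad\mu=\E_P\Phi-\E_Q\Phi,\qquad\psi=G^{1/2}\bar\Phi .
\]
The two $\mathcal G$-measurable quantities that govern the test are
\[
\zeta=\langle\mu,G\mu\rangle,\qquad\nu=\|\E_R\psi\psi^\top\|_{\HS}=\|\Sigma^{1/2}G\Sigma^{1/2}\|_{\HS}.
\]
Note that the second condition in \eqref{eq:H} implies $\lambda s\ge15\kappa$.

\subsection{Proof of Theorem \ref{thm:oracle}}
(i) By Lemmas~\ref{lem:var} and~\ref{lem:noise},
\[
\E_{H_0}\hat\eta^2\le4\Big(\frac1n+\frac1m\Big)^2\E\nu^2\le\alpha\gamma_0^2 .
\]
Now apply Markov's inequality.

(ii) Put $t=C_4\Delta/8$, so that $\gamma\le t$. By Lemma~\ref{lem:signal}, $\zeta\ge2t$ with probability at least $1-2\delta$. On this event, Lemma~\ref{lem:var} gives $\Prob(\hat\eta\le t\mid\mathcal G)\le17\nu/(mt)$. Lemma~\ref{lem:noise} gives $\E\nu\le6\bar C\cN$. Hence
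\[
\Prob(\hat\eta\le t)\le2\delta+\frac{102\,\bar C\cN}{mt}\le3\delta .
\]

\subsection{Proof of Theorem \ref{thm:perm}}
(i) Under $H_0$, the values $\hat\eta,\hat\eta^{\pi_1},\dots,\hat\eta^{\pi_B}$ are exchangeable. If $\hat\eta>\hat q_a$, then $\hat\eta$ strictly exceeds at least $(1-a)B$ of the others. At most $aB+1$ of any $B+1$ numbers have this property. The probability is therefore at most $(aB+1)/(B+1)$.

(ii) Let $F$ be as in Lemma~\ref{lem:perm}, and take $p=2+\log(1/(a\delta))$. If $\hat q_a>16pF/m^2$, then more than $aB$ of the $\hat\eta^{\pi_i}$ exceed $16pF/m^2$. By Lemma~\ref{lem:perm} and Markov's inequality, this has probability at most $e^{-p}/a\le\delta$.

Lemmas~\ref{lem:perm} and~\ref{lem:noise} give $\E F^2\le(12n\bar C\cN)^2$, so $F\le12n\bar C\cN/\sqrt\delta$ with probability at least $1-\delta$. Since $\sqrt\delta\log(1/\delta)\le1$, we have $p\sqrt\delta\le3\log(e/a)$. Thus, with probability at least $1-2\delta$,
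\[
\hat q_a\le\frac{576\,\bar Cn\,\cN\log(e/a)}{\delta m^2}\le\frac{C_4\Delta}8 .
\]
Theorem~\ref{thm:oracle}(ii) with $\gamma=C_4\Delta/8$ completes the proof.

\subsection{Proof of Corollary \ref{cor:MS}}
The lower bound on $\bar N$ gives $\log(2/\delta)\lesssim\log\bar N$, and we have $\cN_1\ge\cN_2^2\ge1$. Hence \eqref{eq:MS} implies \eqref{eq:H} and $\cN\le2\cN_2$. If moreover $\lambda l\ge\kappa\cN_1\log(8/\alpha)$, then $A\le4\sqrt2+16+2\sqrt2\,\cN_2\le25\cN_2$. Apply Theorems~\ref{thm:oracle} and~\ref{thm:perm}.

\subsection{Proof of Corollaries \ref{cor:rates} and \ref{cor:adapt}}
Under \eqref{eq:H}, $\cN\le2\sqrt{\cN_1}$. Comparing $\sum_i\lambda_i/(\lambda_i+\lambda)$ with an integral gives $\cN_1(\lambda)\lesssim\lambda^{-1/\beta}$ under polynomial decay, and $\cN_1(\lambda)\le\tau^{-1}\log(1+c_0/\lambda)$ under exponential decay.

Put $\lambda_*=(\Delta/(16c_1^2))^{1/(2\theta)}$. Suppose that $1\le L\le\bar N$, $\Delta\ge c\rho_\theta(L)$ with $c\ge16c_1^2$, and $\lambda_*\ge\kappa/\bar N$. Then, uniformly in $\theta$,
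\begin{equation}\label{eq:rate}
\frac L{\bar N}\Big(1+\sqrt{\cN_1(\lambda_*)}\Big)\lesssim\rho_\theta(L)\le\frac\Delta c .
\end{equation}
In the polynomial case this follows from $\lambda_*\ge(L/\bar N)^{2\beta/(1+4\theta\beta)}$. In the exponential case it follows from $\cN_1(\lambda_*)\lesssim\log\bar N$.

In Corollary~\ref{cor:rates}, $\lambda=\lambda_*$, and $\Delta\ge c\bar N^{-2\theta}$ gives \eqref{eq:H} for large $c$. Both thresholds are at most a constant, depending on $\alpha$, times $(1+\sqrt{\cN_1})/\bar N$. So for large $c$, \eqref{eq:rate} with $L=1$ verifies the hypotheses of both theorems.

In Corollary~\ref{cor:adapt}, take $L=\log(e/a)$ and $c\ge\max\{1,16c_1^2\}$. If $L>\bar N$, then $\Delta>1$ and the class is empty, so assume $L\le\bar N$. We have $\lambda_*\ge\lambda_L\ge\kappa/\bar N$. Let $\lambda$ be the largest point of $\Lambda$ not exceeding $\lambda_*$; it satisfies \eqref{eq:H}. Either $\lambda=\lambda_U$ and $\cN_1(\lambda)\le\kappa/\lambda_U\lesssim1$, or $\lambda>\lambda_*/2$ and $\cN_1(\lambda)\le2\cN_1(\lambda_*)$. In both cases, for large $c$, \eqref{eq:rate} verifies the hypothesis of Theorem~\ref{thm:perm}(ii) at this $\lambda$. The adaptive test rejects whenever this single test does.

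\appendix
\numberwithin{equation}{section}
\section{Technical results}\label{app}

Define $J:\R^l\to L^2(R)$ by $Jv=\langle v,\bar\Phi(\cdot)\rangle$. Then
\[
J^*J=\Sigma,\qquad JJ^*=T_l:=\frac1l\sum_{i=1}^lf_{\omega_i}\otimes f_{\omega_i},\qquad\mu=2J^*u .
\]
Hence, with $V_l=T_l(T_l+\lambda)^{-1}=J(\Sigma+\lambda)^{-1}J^*$,
\begin{equation}\label{eq:dual}
\langle\mu,(\Sigma+\lambda)^{-1}\mu\rangle=4\langle u,V_lu\rangle,\qquad\|\Sigma(\Sigma+\lambda)^{-1}\|_{\HS}=\|V_l\|_{\HS}.
\end{equation}
The effect of the random features is captured by the resolvent identity
\begin{equation}\label{eq:res}
V_l-V=\lambda(T_l+\lambda)^{-1}\mathcal E,\qquad\mathcal E:=(T_l-T)(T+\lambda)^{-1}.
\end{equation}
The factor $\lambda(T_l+\lambda)^{-1}$ is always a contraction, so we never need $\mathcal E$ to be small in operator norm.

\begin{lem}[Mean]\label{lem:signal}
If $(P,Q)\in\mathcal P_{\theta,\Delta}$ and \eqref{eq:H} holds, then $\zeta\ge C_4\Delta/4$ with probability at least $1-2\delta$.
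\end{lem}

\begin{proof}
The spectral projection of $u$ onto $\{T<\lambda\}$ has squared norm at most $c_1^2\lambda^{2\theta}\le\|u\|^2/16$. On the orthogonal complement, $V\succeq\frac12I$. Therefore $\langle u,Vu\rangle\ge\frac{15}{32}\|u\|^2$.

Put $h=(T+\lambda)^{-1}u/\|u\|$ and $\xi_i=\langle f_{\omega_i},h\rangle f_{\omega_i}$. Then $\|\xi_i\|\le\kappa/\lambda$ and $\E\|\xi_i\|^2\le\kappa\langle h,Th\rangle\le\kappa/\lambda$. The centered average of the $\xi_i$ is $\mathcal Eu/\|u\|$. By \eqref{eq:bern} with $x\le1/100$, we have $\|\mathcal Eu\|\le\|u\|/5$ with probability at least $1-\delta$. On this event, \eqref{eq:dual} and \eqref{eq:res} give
\[
\eta:=\langle\mu,(\Sigma+\lambda)^{-1}\mu\rangle\ge4\Big(\frac{15}{32}-\frac15\Big)\|u\|^2\ge\Delta .
\]

Fix such features and put $v=(\Sigma+\lambda)^{-1}\mu$, so that $\eta=\langle v,\mu\rangle=\langle v,\Sigma v\rangle+\lambda\|v\|^2$. The scalars $\langle v,\bar\Phi(Z_i)\rangle^2/\eta$ lie in $[0,4\kappa/\lambda]$ and have mean $\langle v,\Sigma v\rangle/\eta\le1$. By \eqref{eq:bern} with $b=4\kappa/\lambda$ and $x\le1/25$, their average exceeds their mean by at most $1$, with probability at least $1-\delta$. A sum of squares is smallest about the sample mean, so on this event
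\[
\langle v,(\hat\Sigma+\lambda)v\rangle\le\frac1{s-1}\sum_{i=1}^s\langle v,\bar\Phi(Z_i)\rangle^2+\lambda\|v\|^2\le2\big(\langle v,\Sigma v\rangle+\eta\big)+\lambda\|v\|^2\le4\eta .
\]
By \eqref{eq:g} and the Cauchy--Schwarz inequality,
\[
\zeta\ge C_4\langle\mu,(\hat\Sigma+\lambda)^{-1}\mu\rangle\ge\frac{C_4\langle v,\mu\rangle^2}{\langle v,(\hat\Sigma+\lambda)v\rangle}\ge\frac{C_4\eta}4 .\qedhere
\]
\end{proof}

\begin{lem}[Scale of the fluctuations]\label{lem:noise}
If $\lambda s\ge15\kappa$, then $\E\nu^2\le(6\bar C\cN)^2$.
\end{lem}

\begin{proof}
First condition on the features. Put $r=\lfloor s/2\rfloor\ge s/3$ and $\xi_j=(\Phi(Z_{2j-1})-\Phi(Z_{2j}))/\sqrt2$ for $j\le r$. Let $\xi=\xi_{r+1}$ be one more independent copy. Then $\E\xi\xi^\top=\Sigma$ and $\|\xi\|^2\le2\kappa\le\frac25\lambda r$. Define
\[
W=\Big(\lambda+\frac1r\sum_{j\le r}\xi_j\xi_j^\top\Big)^{-1},\qquad W_+=\Big(\lambda+\frac1r\sum_{j\le r+1}\xi_j\xi_j^\top\Big)^{-1}\preceq W .
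\]
Applying $yy^\top+zz^\top\succeq\frac12(y-z)(y-z)^\top$ to pairs of centered sample points gives $(s-1)\hat\Sigma\succeq\sum_{j\le r}\xi_j\xi_j^\top$. Since $s-1\le2r$, \eqref{eq:g} yields $G\preceq2\bar CW$.

Multiplying by $W_+^{-1}$ shows that $W\xi=(1+\xi^\top W\xi/r)\,W_+\xi$, and the scalar factor lies in $[1,\frac75]$. By the exchangeability of $\xi_1,\dots,\xi_{r+1}$,
\[
\E[W\Sigma W]=\E[W\xi\xi^\top W]\preceq2\,\E[W_+\xi\xi^\top W_+]=2\,\E\Big[W_+\frac{\sum_{j\le r+1}\xi_j\xi_j^\top}{r+1}W_+\Big]\preceq2\,\E W_+\preceq2\,\E W .
\]
Adding $\lambda W^2\preceq W$, we find that $H=(\Sigma+\lambda)^{1/2}W(\Sigma+\lambda)^{1/2}$ satisfies $\E H^2\preceq3\,\E H$. Since $6H\preceq H^2+9I$, it follows that $\E H^2\preceq9I$. With $\Gamma=\Sigma(\Sigma+\lambda)^{-1}$,
\[
\nu^2\le4\bar C^2\|\Gamma^{1/2}H\Gamma^{1/2}\|_{\HS}^2=4\bar C^2\Tr(\Gamma H\Gamma H)\le4\bar C^2\Tr(\Gamma H^2\Gamma),
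\]
where the last step is Cauchy--Schwarz. By \eqref{eq:dual}, the conditional mean of $\nu^2$ is thus at most $36\bar C^2\|V_l\|_{\HS}^2$.

It remains to average over the features. By \eqref{eq:res}, $\|V_l\|_{\HS}\le\cN_2+\|\mathcal E\|_{\HS}$. As $\mathcal E$ is a centered average of $l$ i.i.d.\ rank-one operators,
\[
\E\|\mathcal E\|_{\HS}^2\le\frac1l\,\E\big[\|f_\omega\|^2\|(T+\lambda)^{-1}f_\omega\|^2\big]\le\frac\kappa l\Tr\big(T(T+\lambda)^{-2}\big)\le\frac{\kappa\cN_1}{\lambda l}.
\]
Minkowski's inequality gives $\E\|V_l\|_{\HS}^2\le\cN^2$.
\end{proof}

\begin{lem}[Variance]\label{lem:var}
Under $H_0$, $\E[\hat\eta^2\mid\mathcal G]\le4\nu^2\big(\frac1n+\frac1m\big)^2$. For any $P,Q$, on the event $\zeta>0$,
\[
\Prob(\hat\eta\le\zeta/2\mid\mathcal G)\le\frac{34\,\nu}{m\zeta}.
\]
\end{lem}

\begin{proof}
Condition on $\mathcal G$. Put $z=G^{1/2}\mu$, so that $\|z\|^2=\zeta$. Let $x_i=\psi(X_i)-\E_P\psi$ and $y_j=\psi(Y_j)-\E_Q\psi$, with averages $\bar x,\bar y$ and covariance matrices $S_P,S_Q$. Expanding \eqref{eq:stat},
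\[
\hat\eta-\zeta=2\langle z,\bar x-\bar y\rangle+\frac{\sum_{i\ne j}\langle x_i,x_j\rangle}{n(n-1)}+\frac{\sum_{i\ne j}\langle y_i,y_j\rangle}{m(m-1)}-2\langle\bar x,\bar y\rangle .
\]
The four terms are centered and uncorrelated. With $S=S_P/n+S_Q/m$,
\[
\E(\hat\eta-\zeta)^2=4\langle z,Sz\rangle+\frac{2\|S_P\|_{\HS}^2}{n(n-1)}+\frac{2\|S_Q\|_{\HS}^2}{m(m-1)}+\frac{4\Tr(S_PS_Q)}{nm}\le4\zeta\|S\|_{\HS}+4\|S\|_{\HS}^2 .
\]
Under $H_0$, $\zeta=0$ and $\|S\|_{\HS}=\nu\big(\frac1n+\frac1m\big)$, which proves the first claim.

In general, $P+Q=2R$ gives $S_P+S_Q\preceq2\,\E_R\psi\psi^\top$, so $\|S\|_{\HS}\le2\nu/m$. With $\epsilon=\nu/(m\zeta)$, Chebyshev's inequality bounds the probability by $\min\{1,32\epsilon+64\epsilon^2\}\le34\epsilon$.
\end{proof}

\begin{lem}[Permuted statistic]\label{lem:perm}
Let $F^2=\sum_{j\ne k}\langle\psi(U_j),\psi(U_k)\rangle^2$, where $j,k\le n+m$. Then $\E[F^2\mid\mathcal G]\le4n^2\nu^2$. Moreover, given $\mathcal G$ and the data, a uniform permutation $\pi$ satisfies
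\[
\Prob_\pi\big(\hat\eta^\pi>16pF/m^2\big)\le e^{-p},\qquad p\ge2 .
\]
\end{lem}

\begin{proof}
Put $S_j=\E[\psi(U_j)\psi(U_j)^\top\mid\mathcal G]$. Since $m\le n$ and $P+Q=2R$, we have $\sum_jS_j\preceq2n\,\E_R\psi\psi^\top$. Hence
\[
\E[F^2\mid\mathcal G]=\sum_{j\ne k}\Tr(S_jS_k)\le\Big\|\sum_jS_j\Big\|_{\HS}^2\le4n^2\nu^2 .
\]

Now fix $\mathcal G$ and the data. For $i\le m$, put $b_i=\psi(U_{\pi(i)})-\psi(U_{\pi(n+i)})$. By \eqref{eq:stat}, $\hat\eta^\pi$ is the conditional mean of $\sum_{i\ne j}\langle b_i,b_j\rangle/(m(m-1))$ given the set $\{\pi(1),\dots,\pi(n)\}$.

Swapping $\pi(i)$ with $\pi(n+i)$ preserves the law of $\pi$ and changes the sign of $b_i$ alone. So $(b_i)$ has the same law as $(\varepsilon_ib_i)$, for uniform signs $\varepsilon_i$ independent of each other and of $\pi$. Also, $\sum_{i\ne j}\langle b_i,b_j\rangle^2\le4F^2$ for every $\pi$, because each $\langle b_i,b_j\rangle$ is a signed sum of four terms $\pm\langle\psi(U_k),\psi(U_{k'})\rangle$ with $k\ne k'$, and no ordered pair $(k,k')$ occurs twice. Jensen's inequality, followed by \eqref{eq:bonami} conditionally on $\pi$, gives
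\[
\|\hat\eta^\pi\|_{L^p}\le\frac{\sqrt8\,pF}{m(m-1)}\le\frac{16pF}{e\,m^2}.
\]
Markov's inequality for the $p$th moment finishes the proof.
\end{proof}

\end{document}
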